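\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,natbib}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbone}{\mathbbm{1}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large\bf Principal stratification under rank homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal generalized causal effects, such as the complier probabilistic index, compare a treated and a control unit from the same principal stratum. The principal ignorability assumption used to identify them, however, constrains pairs from different strata. We ask whether an assumption on same-stratum comparisons can replace it. For continuous outcomes, under treatment ignorability and monotonicity, we assume that the strata share one unknown, strictly increasing probability--probability curve, with outcome distributions that are otherwise arbitrary. With two strata, as under one-sided noncompliance, every principal generalized causal effect is then identified, with no exclusion restriction, auxiliary variable or parametric model. With three strata and no covariates, identification can fail whatever the stratum proportions. In that setting, a benefit common to all three strata can be indistinguishable from no effect if and only if each stratum holds less than half of the population. For randomized experiments with one-sided noncompliance we give a rank estimator. If the curve has a Lipschitz derivative, it converges at rate $n^{-1/2}$ uniformly over the treated outcome distributions, even for strata of equal size, where the underlying inversion is unstable. For strata of unequal size it is asymptotically normal under smoothness and common-support conditions.
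\end{abstract}

\section{Introduction}

The probabilistic index is the probability that a treated unit has a better outcome than an independently drawn control unit. It depends on the outcomes only through their order. When an intermediate variable such as treatment receipt is present, the comparison can be confined to a principal stratum \citep{FR2002}. \citet{CL2024} did this for an arbitrary contrast function, defining the \emph{principal generalized causal effect} (PGCE), and obtained triply robust and efficient U-statistics under monotonicity and pairwise mean principal ignorability.

Their estimand and their assumption concern different pairs. Monotonicity leaves three strata and hence nine ordered pairs of strata. Remark~1 of \citet{CL2024} argues that only the three same-stratum pairs give causal comparisons. Yet every equality in their Assumption~3 involves a cross-stratum pair, and none relates one causal comparison to another. We study the complementary question: \emph{are the PGCEs identified if the same-stratum comparisons are tied to one another, and the cross-stratum comparisons are left free?} For a difference in means the answer is immediate, since an effect common to all strata equals the intention-to-treat effect. Rank effects do not average in this way, because the pooled comparison includes the cross-stratum pairs. Nor can the analyst stratify, because the strata are latent.

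Existing routes to point identification rely on other information. \citet{DL2017} and \citet{JYD2022} used principal ignorability for mean effects; \citet{Mao2024} identified the complier probabilistic index under the exclusion restriction of \citet{AIR1996}, and bounded it when that restriction fails; \citet{JD2021} used auxiliary variables; \citet{Sawada2019} used a baseline proxy with a rank restriction in the manner of \citet{AI2006}. When principal ignorability is relaxed, \citet{CHL2026} and \citet{PLY2026} obtained sharp sensitivity bounds. Homogeneity of mean effects across compliance types was used by \citet{AF2013}. To our knowledge, the identifying power of homogeneity on the rank scale has not been studied.

This article makes three contributions, all for continuous outcomes whose two potential distributions have the same support within each stratum. First, we formulate \emph{rank homogeneity}, which says that the pattern of wins and losses within a stratum has the same law in every stratum. With two strata it identifies every PGCE by an explicit series. The result extends to a one-parameter family of assumptions that runs from the exclusion restriction to homogeneity. Second, we determine what changes with three strata. For every triple of positive proportions there are distributions at which the probabilistic index is not identified without covariates. At the null hypothesis there is an exact threshold: a common effect can be completely hidden if and only if no stratum holds at least half of the population. Third, for randomized experiments with two strata and a smooth probability--probability curve, we construct a rank estimator with a uniform $n^{-1/2}$ risk bound. The bound does not deteriorate as the two strata become equal in size, although the inverse of the identifying equation becomes unbounded.

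Some of our tools have precedents. Solving a linear functional equation by iteration is classical \citep{Kuczma1968}. Alternating series invert symmetric location mixtures in \citet{BMV2006}; there, and in \citet{HWH2007}, equal mixing weights are exceptional for identification, whereas here they are not. Iterated monotone maps identify triangular models in \citet{DF2015} and \citet{Torgovitsky2015}. All proofs are in the Appendix.

\section{Notation, estimands and assumptions}

We observe $n$ independent copies of $\calO=(\bfX,Z,D,Y)$, with covariates $\bfX$, binary assignment $Z$, binary intermediate variable $D=D(Z)$ and real outcome $Y=Y(Z)$. The principal stratum is $S=\{D(1),D(0)\}$, and $e_s=\bbP(S=s)$. We call the strata $10$, $00$ and $11$ compliers, never-takers and always-takers. Write
\[
F_z^s(y)=\bbP\{Y(z)\le y\mid S=s\},\qquad F_z=\sum_s e_sF_z^s .
\]
Any distribution function $G$ is extended to $[-\infty,\infty]$, and $G^{-1}(u)=\inf\{y:G(y)\ge u\}$. The supremum norm is $\|\cdot\|$, and $\bbE_n$ is the sample average.

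\subsection{Principal generalized causal effects}

For an integrable contrast function $h$, the PGCE of \citet{CL2024} is
\[
\tau_h^s=\bbE[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=s]=\iint h(y,y')\rmd F_1^s(y)\rmd F_0^s(y'),
\]
where the subscripts index two independent units. We write $\tau^s$ for the principal probabilistic index, given by $h(y,y')=\bbone(y\ge y')$. Without ties, the principal win ratio is $\tau^s/(1-\tau^s)$.

\subsection{Identification assumptions}

\begin{assumption}[\emph{Treatment ignorability}]\label{a:ign}
Given $\bfX$, the assignment $Z$ is independent of $\{D(1),D(0),Y(1),Y(0)\}$, and $0<\bbP(Z=1\mid\bfX)<1$.
\end{assumption}

\begin{assumption}[\emph{Monotonicity}]\label{a:mono}
$D(1)\ge D(0)$ and $e_{10}>0$.
\end{assumption}

Assumption~\ref{a:ign} gives $\bbP\{Y(z)\le y,D(z)=d\}=\bbE\{\bbP(Y\le y,D=d\mid Z=z,\bfX)\}$. Together with Assumption~\ref{a:mono}, it therefore identifies
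\[
\calI=(e_{10},\,e_{00},\,e_{11},\,F_1^{00},\,F_0^{11},\,F_1,\,F_0),
\]
where the distribution of an empty stratum is omitted. By a \emph{model} we mean a choice of the $e_s$ and the $F_z^s$. In a randomized experiment without covariates, two models give the same observed-data law exactly when they have the same $\calI$.

\begin{assumption}[\emph{Continuous outcomes}]\label{a:cont}
For each $s$ with $e_s>0$, the distribution functions $F_1^s$ and $F_0^s$ are continuous and have the same support.
\end{assumption}

Under Assumption~\ref{a:cont} there is a unique increasing homeomorphism $R^s$ of $[0,1]$ with
\begin{equation}\label{eq:pp}
F_0^s=R^s\circ F_1^s,\qquad\text{and then}\qquad \tau^s=\int_0^1R^s(u)\rmd u .
\end{equation}
This is the probability--probability (P--P) curve of the stratum, a scale-free description of the treatment effect \citep{Holmgren1995}. Our main assumption mentions same-stratum comparisons only.

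\begin{assumption}[\emph{Rank homogeneity}]\label{a:hom}
Draw $2m$ independent units from stratum $s$. For every $m$, the law of the win matrix $[\bbone\{Y_i(1)\ge Y_{m+j}(0)\}]_{i,j\le m}$ is the same for all $s$ with $e_s>0$.
\end{assumption}

\begin{lemma}\label{lem:pp}
Under Assumption~\ref{a:cont}, Assumption~\ref{a:hom} holds if and only if all the $R^s$ equal one curve $R$.
\end{lemma}

Rank homogeneity holds when $Y(z)$ is distributed in stratum $s$ as $g_s(U_z)$, where the laws of $U_1$ and $U_0$ do not depend on $s$ and the $g_s$ are arbitrary strictly increasing functions. Stratified proportional hazards and proportional odds models are special cases, but here the link is also unknown. The $F_1^s$ are unrestricted, so confounding between stratum and outcome can be arbitrarily strong. The assumption neither implies nor follows from principal ignorability.

\begin{example}[\emph{Normal shift}]\label{ex:normal}
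Let $e_{10}=e_{00}=1/2$ and $Y(z)\mid S=s\sim\mathcal N(\mu_s+z/2,\,1/2)$, with $\mu_{10}-\mu_{00}=3/2$ and no covariates. Both strata have index $\Phi(1/2)=0.69$. The pooled index is $\Phi(1/2)/2+\{\Phi(2)+\Phi(-1)\}/4=0.63$. The principal ignorability formulas give $\{\Phi(1/2)+\Phi(2)\}/2=0.83$ for compliers and $\{\Phi(1/2)+\Phi(-1)\}/2=0.43$ for never-takers, and so report harm in a stratum that benefits.
\end{example}

\begin{remark}
Equal indices alone, the case $m=1$, are not enough. Take $e_{10}=e_{00}=1/2$, $F_1^{10}(y)=y$ and $F_1^{00}(y)=y^2$ on $[0,1]$. Let $f$ be smooth with compact support in $(0,1)$, $\int f(y)(1+2y)\rmd y=0$ and $\int f\ne0$. For small $\epsilon$, the distributions $F_0^{10}=F_1^{10}+\epsilon f$ and $F_0^{00}=F_1^{00}-\epsilon f$ leave $\calI$ unchanged and give $\tau^{10}=\tau^{00}=1/2+\epsilon\int f$.
\end{remark}

With one-sided noncompliance we can also allow the effects to differ. Let $\delta(u)=R^{10}(u)-u$.

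\begin{assumption}[\emph{Proportional rank effects in two strata}]\label{a:prop}
$e_{11}=0<e_{00}$, and $R^{00}(u)=u+\lambda\delta(u)$ for a known $\lambda\ge0$.
\end{assumption}

Then $\tau^{00}-1/2=\lambda(\tau^{10}-1/2)$. The value $\lambda=0$ is the distributional exclusion restriction, and $\lambda=1$ is rank homogeneity. Varying $\lambda$ gives a scale-free sensitivity analysis for either.

\section{Nonparametric identification}

\subsection{Two strata}

Under Assumption~\ref{a:prop} the treated arm identifies both $F_1^{10}$ and $F_1^{00}$, and the control arm identifies only the mixture $F_0$. Of the two pairs $(e_{10},F_1^{10})$ and $(\lambda e_{00},F_1^{00})$, let $(a,A)$ be one with the larger weight and $(b,B)$ the other. The intention-to-treat contrast $H=F_0-F_1$ satisfies
\begin{equation}\label{eq:fe}
H(y)=a\,\delta\{A(y)\}+b\,\delta\{B(y)\}.
\end{equation}
For $u\in[0,1]$, define the identified sequence
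\begin{equation}\label{eq:orbit}
y_0(u)=A^{-1}(u),\qquad y_{k+1}(u)=A^{-1}[B\{y_k(u)\}].
\end{equation}

\begin{theorem}[\emph{Identification with two strata}]\label{thm:two}
Under Assumptions~\ref{a:ign}--\ref{a:cont} and \ref{a:prop}, for all $u\in[0,1]$ and $r\in[0,1)$,
\[
\Big|\delta(u)-\frac1a\sum_{k=0}^\infty(-r)^kH\{y_k(u)\}\Big|\le2\,\Big|\frac ba-r\Big| .
\]
Hence $\delta$ is identified, by setting $r=b/a$ if $b<a$ and by letting $r\uparrow1$ if $b=a$. So are $F_0^s$ and $\tau_h^s$, for both strata and every integrable $h$.
\end{theorem}

The theorem needs no smoothness, and the distributions $A$ and $B$ may coincide or cross any number of times. Replacing $(Z,D)$ by $(1-Z,1-D)$ exchanges never-takers with always-takers and $R$ with $R^{-1}$. Rank homogeneity therefore also identifies all PGCEs when $e_{00}=0$. If the assumptions are imposed conditionally on covariates, the theorem applies within each covariate level. The marginal $F_z^s$ then follow by averaging with the principal scores as weights.

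\subsection{Three strata}

With three strata both arms contain a mixture. There are three unknown functions, $R$, $F_1^{10}$ and $F_1^{11}$, and three equations, from $F_0^{11}$, $F_1$ and $F_0$. This count suggests that identification should persist, but it does not in general. We write $\tau=\int_0^1R$ for the common index, use tildes for a second model, and let $\|\wt\calI-\calI\|$ be the largest supremum distance between corresponding entries.

\begin{theorem}[\emph{Three strata}]\label{thm:three}
Consider models that satisfy Assumptions~\ref{a:mono}--\ref{a:hom} and have $e_{10},e_{00},e_{11}>0$.
\begin{itemize}
\item[(a)] For every such triple of proportions there are two models with $\wt\calI=\calI$ and $\wt\tau\ne\tau$. Both curves can be taken Lipschitz with Lipschitz inverses.
\item[(b)] If two different models have $\wt\calI=\calI$, then $\wt R-R$ changes sign infinitely often.
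\item[(c)] Suppose all difference quotients of $R$ lie in $[c,\kappa c]$ for some $c>0$ and $\kappa\ge1$, and
\[
\rho=\max\{|e_{10}-e_{00}|-\kappa e_{11},\ |e_{10}-e_{11}|-\kappa e_{00}\}>0 .
\]
Then every other model satisfies $\|\wt R-R\|\le C_\kappa\|\wt\calI-\calI\|/\rho$, where $C_\kappa$ depends only on $\kappa$. In particular, $\calI$ determines all PGCEs.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:two} and part (a) give an exact dichotomy. Without covariates, and for fixed proportions, rank homogeneity identifies the probabilistic index at all distributions if and only if at most two strata are present. Part (b) shows that identification is restored within any class of curves whose members cross finitely often, such as the piecewise polynomials with finitely many pieces. Part (c) gives stable identification when one stratum dominates. Under its conditions, suppose $\calI$ can be estimated at rate $n^{-1/2}$ in supremum norm. A model that minimizes the distance to this estimate, to within $n^{-1/2}$, then estimates $R$ and $\tau$ at the same rate, by the triangle inequality.

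\subsection{When a common effect can be hidden}

Suppose the two arms have the same outcome distribution. A common mean effect must then be zero. For a common rank effect the conclusion depends on the stratum proportions.

\begin{theorem}[\emph{Majority threshold}]\label{thm:mask}
Consider models that satisfy Assumptions~\ref{a:mono}--\ref{a:hom}, with given proportions $e_{10},e_{00},e_{11}>0$.
\begin{itemize}
\item[(a)] If $\max_se_s\ge1/2$, then $F_1=F_0$ implies $F_1^s=F_0^s$ for every $s$.
\item[(b)] If $\max_se_s<1/2$, there are two models with the same $\calI$ such that $F_1^s=F_0^s$ for every $s$ in one, and $\tau^{10}=\tau^{00}=\tau^{11}>1/2$ in the other. The curve of the second model can be taken infinitely differentiable on $[0,1]$, with derivative uniformly as close to $1$ as desired.
\end{itemize}
\end{theorem}

The effect in part (b) is not hidden by gains in one stratum offsetting losses in another. All strata have the same P--P curve and a win ratio above one, yet without covariates the law of $(Z,D,Y)$ is one that also arises when $Y(1)=Y(0)$. At $\kappa=1$ the condition of Theorem~\ref{thm:three}(c) reads $\max_se_s>1/2$, so part (b) also shows that this threshold cannot be lowered.

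\section{Rank estimators}

This section concerns a randomized experiment with one-sided noncompliance. Thus $Z$ is independent of the potential outcomes, with $\pi_z=\bbP(Z=z)>0$, and Assumptions~\ref{a:mono}, \ref{a:cont} and \ref{a:prop} hold.

\subsection{A uniform risk bound}

Let $\wh e_{10}=1-\wh e_{00}$ be the compliance rate in the treated arm. Let $\wh F_1^{10}$, $\wh F_1^{00}$ and $\wh F_0$ be the empirical distribution functions in the cells $(Z,D)=(1,1)$, $(1,0)$ and $(0,0)$. Put $\wh H=\wh F_0-\sum_s\wh e_s\wh F_1^s$. Define $(\wh a,\wh A)$ and $(\wh b,\wh B)$ from these estimates as before, so that $\wh a\ge\wh b$, and define $\wh y_k(u)$ from them by \eqref{eq:orbit}. The estimators are
\begin{equation}\label{eq:est}
\wh\delta(u)=\frac1{\wh a}\sum_{k=0}^\infty(-\wh r)^k\wh H\{\wh y_k(u)\},\qquad
\wh r=\min\Big(\frac{\wh b}{\wh a},\,1-n^{-1/2}\Big),\qquad
\wh\tau^{10}=\frac12+\int_0^1\wh\delta(u)\rmd u .
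\end{equation}
We truncate $\wh\delta$ to $[-1,1]$, and set it to zero if a cell is empty. The sequence $\wh y_k(u)$ is constant after at most $n$ steps, so the series is a finite sum plus a geometric tail. Only the ranks of the outcomes are used, and there is no smoothing. At $\lambda=0$ only the first term remains, which is an instrumental variable plug-in estimator.

\begin{theorem}[\emph{Uniform $n^{-1/2}$ rate}]\label{thm:rate}
Suppose that each of the three cells has probability at least $\varepsilon>0$, and that $R^{10}$ and $R^{00}$ have $L$-Lipschitz derivatives. Then, for all $n$,
\[
\bbE|\wh\tau^{10}-\tau^{10}|\le\sup_{u\in[0,1]}\bbE|\wh\delta(u)-\delta(u)|\le C\,n^{-1/2},
\]
where $C$ depends only on $\varepsilon$ and $L$. In particular, $C$ does not depend on $F_1^{10}$, $F_1^{00}$ or $a-b$.
\end{theorem}

The rate is optimal, because the case $\lambda=1$, $F_1^{10}=F_1^{00}$ is the ordinary two-sample problem.

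\begin{remark}\label{rmk:unstable}
Theorem~\ref{thm:rate} does not follow from the uniform convergence of the empirical distribution functions. Take $a=b=1/2$, let $A$ be standard logistic, let $B(y)=A(y-\vartheta)$, and let $\delta\{A(y)\}=\vartheta^2e^{-y^2}\cos(\pi y/\vartheta)$. As $\vartheta\to0$, $\delta''$ stays bounded and $\|\delta\|=\vartheta^2$, whereas $\|H\|=O(\vartheta^3)$. An arbitrary error of size $n^{-1/2}$ in $H$ can thus hide a change of size $n^{-1/3}$ in $\delta$. The proof uses instead that the $\wh y_k$ are stopping times in the order of the outcomes, so that the sampling errors in \eqref{eq:est} cancel like martingale increments.
\end{remark}

\subsection{Asymptotic normality}

In the treated arm $S$ is observed. Writing $\dot R^s$ for the derivative of $R^s$, define
\begin{align*}
\phi_y(\calO)={}&\frac{1-Z}{\pi_0}\{\bbone(Y\le y)-F_0(y)\}\\
&-\frac Z{\pi_1}\Big[F_0^S(y)-F_0(y)+\dot R^S\{F_1^S(y)\}\{\bbone(Y\le y)-F_1^S(y)\}\Big],
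\end{align*}
where the last product is read as zero if $F_1^S(y)\in\{0,1\}$.

\begin{theorem}[\emph{Asymptotic linearity}]\label{thm:clt}
Suppose that $e_{10}\ne\lambda e_{00}$ and that $F_1^{10}$ and $F_1^{00}$ have the same support. Suppose also that $\delta$ is continuously differentiable on $(0,1)$, with $|\delta'(u)|\le L\{u(1-u)\}^{-\gamma}$ for some $\gamma\in[0,1/2)$. Then
\[
\wh\tau^{10}-\tau^{10}=\bbE_n\varphi+o_\bbP(n^{-1/2}),\qquad
\varphi=\frac1a\sum_{k=0}^\infty\Big(-\frac ba\Big)^k\int_0^1\phi_{y_k(u)}\rmd u,
\]
with $\bbE\varphi=0$ and $\bbE\varphi^2<\infty$. Hence $n^{1/2}(\wh\tau^{10}-\tau^{10})$ converges in law to $\mathcal N(0,\bbE\varphi^2)$.
\end{theorem}

The growth condition on $\delta'$ is of the type introduced by \citet{CS1958}. It covers normal shifts, proportional odds, and the curves $R(u)=1-(1-u)^\theta$ with $\theta>1/2$. When $\bbE\varphi^2>0$, subsampling \citep{PR1994} gives asymptotically valid confidence intervals without estimating $\delta'$.

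\section{Discussion}

An assumption on same-stratum comparisons can replace principal ignorability when there are two strata. With three strata it cannot do so in general, and whether it identifies the null depends on the presence of a stratum holding at least half of the population. The two assumptions give up different things. Principal ignorability restricts confounding between stratum and outcome and leaves effect heterogeneity free. Rank homogeneity, and its proportional version, specify the heterogeneity and leave the confounding free. They can also be refuted by data, since the curves recovered in Theorem~\ref{thm:two} must be increasing.

The results have several limits. They do not cover ordinal outcomes or truncation by death. The constructions for three strata establish nonidentification, but we have not determined how wide the identified set can be. Theorems~\ref{thm:rate} and \ref{thm:clt} concern randomized experiments without covariate adjustment. We do not claim that \eqref{eq:est} is efficient, we have no limit law at $a=b$, and we report no numerical study.

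\appendix
\section{Proofs of the identification results}

We use the following fact repeatedly. For $r\in[0,1)$, the sum of $(-r)^k$ over any set of consecutive nonnegative integers has absolute value at most $1$. If $(x_k)$ is a monotone sequence in $[0,1]$, then $x_k=\int_0^1\bbone(x_k>t)\rmd t$, and each set $\{k:x_k>t\}$ consists of consecutive integers. Therefore
\begin{equation}\label{eq:alt}
\Big|\sum_{k\ge0}(-r)^kx_k\Big|\le1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pp}}

In stratum $s$, the variable $F_1^s\{Y(1)\}$ is uniform and $F_1^s\{Y(0)\}$ has distribution function $R^s$. Both laws are continuous, so applying $F_1^s$ to all outcomes almost surely preserves the win matrix. Its law thus depends only on $R^s$. Conversely, as $m\to\infty$ the average of the first column converges in law to $1-F_1^s\{Y(0)\}$, whose distribution determines $R^s$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

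Put $u_0=u$ and $u_{k+1}=B(y_k)$. Since $A$ is continuous, $A(y_k)=u_k$, and \eqref{eq:fe} gives $H(y_k)=a\delta(u_k)+b\delta(u_{k+1})$. Summing,
\begin{equation}\label{eq:tele}
\frac1a\sum_{k\ge0}(-r)^kH(y_k)=\delta(u)+\Big(\frac ba-r\Big)\sum_{k\ge0}(-r)^k\delta(u_{k+1}).
\end{equation}
The sequence $(u_k)$ is monotone, being an orbit of the nondecreasing map $B\circ A^{-1}$. Applying \eqref{eq:alt} to $R^{10}(u_{k+1})$ and to $u_{k+1}$ bounds the last sum by $2$ in absolute value. Once $\delta$ is known, \eqref{eq:pp} gives $F_0^{10}$ and $F_0^{00}$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

\emph{Part (a).} A model with curve $R$ is the same as three continuous paths $P_s(y)=\{F_1^s(y),F_0^s(y)\}$ that move monotonically along the graph of $R$ from $(0,0)$ to $(1,1)$. Two models with the same proportions have the same $\calI$ if, for all $y$,
\begin{equation}\label{eq:paths}
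\wt P_{00}-P_{00}\text{ is vertical},\qquad \wt P_{11}-P_{11}\text{ is horizontal},\qquad \sum_se_s(\wt P_s-P_s)=0 .
\end{equation}

Choose $\theta\in\{1,1/2\}$ with $\theta\ne e_{00}/e_{11}$. We place boxes $\dots,T_k,W_k,V_k,T_{k+1},\dots$, for $k\in\mathbb Z$, corner to corner in an increasing chain. Their widths $p(\cdot)$ and heights $q(\cdot)$ are defined by $p(T_k)=p_02^{-|k|}$, $q(T_k)=q_02^{-|k|}$ and
\begin{align}
\theta e_{11}p(W_k)&=e_{10}p(T_k), & \theta e_{10}q(W_k)&=e_{00}q(T_k),\label{eq:box1}\\
e_{10}p(V_k)&=e_{11}p(T_{k+1}), & e_{10}q(V_k)&=\theta e_{00}q(W_k).\label{eq:box2}
\end{align}
Choose $p_0$ and $q_0$ so that the widths and the heights each sum to $1$. The chain then runs from $(0,0)$ to $(1,1)$.

Let $\psi(t)=t(1-t)/2$, and let $\sigma=1,-\theta,0$ for boxes of type $T,W,V$, respectively. In each box, use coordinates relative to its lower left corner. The graph of $R$ is the diagonal of the box, and the graph of $\wt R$ is $\{(pt,\,q[t+\sigma\psi(t)]):0\le t\le1\}$. Since $|\sigma\psi'|\le1/2$ and $q/p$ takes finitely many values, both curves are increasing and Lipschitz with Lipschitz inverses.

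As $t$ runs over $[0,1]$, a pair $(P,\wt P)$ can cross a box in three ways:
\[
\begin{array}{llll}
 & P & \wt P & \wt P-P\\[2pt]
\text{vertically} & t\,(p,q) & (pt,\,q[t+\sigma\psi]) & (0,\,\sigma q)\,\psi\\
\text{horizontally} & (t+\sigma\psi)(p,q) & (pt,\,q[t+\sigma\psi]) & (-\sigma p,\,0)\,\psi\\
\text{by sliding (type $V$ only)} & t\,(p,q) & (t+\psi)(p,q) & (p,\,q)\,\psi
\end{array}
\]
In each case both points move monotonically along their own graphs, and they coincide at the corners. Stratum $00$ will always cross vertically and stratum $11$ always horizontally.

Cycle $k$ begins with strata $10$ and $00$ at the start of $T_k$ and stratum $11$ at the start of $W_k$. It has four steps, and step $j$ occupies $y=4k+j-1+t$. A stratum that is not mentioned stays where it is.
\begin{enumerate}
\item Stratum $10$ crosses $T_k$ horizontally, and $11$ crosses $W_k$.
\item Stratum $10$ crosses $W_k$ vertically, $00$ crosses $T_k$, and $11$ crosses $V_k$.
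\item Stratum $10$ slides across $V_k$, $00$ crosses $W_k$, and $11$ crosses $T_{k+1}$.
\item Stratum $00$ crosses $V_k$.
\end{enumerate}
The strata are now in position for cycle $k+1$. The last condition in \eqref{eq:paths} holds in steps 1 and 2 by \eqref{eq:box1}, in step 3 by \eqref{eq:box2}, and in step 4 because $\sigma=0$. Thus $\wt\calI=\calI$. Finally,
\[
\wt\tau-\tau=\frac1{12}\sum_k\{p(T_k)q(T_k)-\theta p(W_k)q(W_k)\}
=\frac1{12}\Big(1-\frac{e_{00}}{\theta e_{11}}\Big)\sum_kp(T_k)q(T_k)\ne0 .
\]

\emph{Part (b).} Let $\Delta=\wt R-R$. Fix $y$, and put $u_s=F_1^s(y)$ and $\wt u_s=\wt F_1^s(y)$. Let $d_s>0$ be the difference quotient of $R$ between $u_s$ and $\wt u_s$, with $d_s=1$ if they coincide. The two coordinates of $\wt P_s-P_s$ are
\[
x_s=\wt u_s-u_s,\qquad v_s=\Delta(\wt u_s)+d_sx_s .
\]
The equality $\wt\calI=\calI$ gives
\begin{equation}\label{eq:four}
x_{00}=0,\qquad v_{11}=0,\qquad e_{10}x_{10}+e_{11}x_{11}=0,\qquad e_{10}v_{10}+e_{00}v_{00}=0 .
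\end{equation}
The second and third equations yield $x_{11}=-\Delta(\wt u_{11})/d_{11}$ and $e_{10}x_{10}=e_{11}\Delta(\wt u_{11})/d_{11}$. In particular, $\Delta\equiv0$ forces the two models to coincide. Substituting in the fourth equation gives
\begin{equation}\label{eq:key}
e_{10}\Delta(\wt u_{10})+e_{00}\Delta(\wt u_{00})+\frac{d_{10}}{d_{11}}\,e_{11}\Delta(\wt u_{11})=0 .
\end{equation}
Suppose that $\Delta\not\equiv0$ has finitely many sign changes. Then there is $w\in(0,1)$ such that $\Delta(w)\ne0$ and $\Delta(u)\Delta(w)\ge0$ for all $u\le w$. By continuity we can choose $y$ with $\max_s\wt u_s=w$. No term of \eqref{eq:key} then has the sign opposite to $\Delta(w)$, and at least one is nonzero. This is a contradiction.

\emph{Part (c).} Let $\eta=\|\wt\calI-\calI\|$. Each equation in \eqref{eq:four} now holds up to an absolute constant times $\eta$. Since $R(0)=0$ and $R(1)=1$, we have $1\in[c,\kappa c]$. Thus each $d_s$, and the ratio $d_{10}/d_{11}$, lies in $[1/\kappa,\kappa]$. The same substitution bounds the left side of \eqref{eq:key} by $C_\kappa\eta$ in absolute value. Let $s$ be the larger of the strata $10$ and $00$, and choose $y$ with $|\Delta(\wt u_s)|=\|\Delta\|$. Then
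\[
(|e_{10}-e_{00}|-\kappa e_{11})\,\|\Delta\|\le C_\kappa\eta .
\]
Exchanging the arms gives $(|e_{10}-e_{11}|-\kappa e_{00})\|\wt R^{-1}-R^{-1}\|\le C_\kappa\eta$. Since $R$ is $\kappa$-Lipschitz, $\|\Delta\|\le\kappa\|\wt R^{-1}-R^{-1}\|$, and the stated bound follows after enlarging $C_\kappa$. If $\eta=0$, then $\Delta\equiv0$ and the models coincide. \qed

\subsection{Proof of Theorem~\ref{thm:mask}}

\emph{Part (a).} The equality $F_1=F_0$ says that $\sum_se_s\delta\{F_1^s(y)\}=0$ for all $y$. Suppose $M=\|\delta\|>0$, and let $E=\{u:|\delta(u)|=M\}\subset(0,1)$. Let $s$ have $e_s\ge1/2$, and let $s'$ be another stratum. Whenever $F_1^s(y)\in E$, the equation gives $e_sM\le(1-e_s)M$. Equality must hold, which forces $\delta\{F_1^{s'}(y)\}=-\delta\{F_1^s(y)\}$.

Let $w_1<\dots<w_N$ be a longest sequence in $E$ along which $\delta$ alternates in sign. It exists because $\delta$ is uniformly continuous. Choose $y_j$ with $F_1^s(y_j)=w_j$, and set $w_j'=F_1^{s'}(y_j)$. The $w_j'$ are nondecreasing and $\delta(w_j')=-\delta(w_j)$, so they form a second strictly increasing alternating sequence of length $N$ in $E$. The smaller of $w_1$ and $w_1'$ can be placed in front of the other sequence. This gives length $N+1$, a contradiction.

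\emph{Part (b).} Number the strata so that their proportions are $f_1\ge f_2\ge f_3$, with $f_1<1/2$. We first construct real numbers $\alpha_k$, $k\in\mathbb Z$, that decay geometrically in both directions, together with a doubly infinite sequence of \emph{moves}. A state is a triple of integers $(k_1,k_2,k_3)$. A move by a set $J$ of strata adds $1$ to $k_i$ for each $i\in J$, and is allowed if $\sum_{i\in J}f_i\alpha_{k_i}=0$.

For $k\le0$, put $\alpha_k=\{-f_1/(1-f_1)\}^{|k|}$. This decays as $k\to-\infty$ because $f_1<1/2$. For each $k\le-1$, all three strata may move from $(k+1,k,k)$, and these moves lead to $(1,0,0)$. Put $\alpha_1=-f_2/f_1$, and move strata 1 and 2 to reach $(2,1,0)$. There are now two cases.
\begin{itemize}
\item If $f_3<f_1$, move all strata from $(k+2,k+1,k)$ for each $k\ge0$, and define $\alpha_{k+2}$ by $f_1\alpha_{k+2}+f_2\alpha_{k+1}+f_3\alpha_k=0$. The roots of $f_1z^2+f_2z+f_3$ have product $f_3/f_1<1$, so complex roots lie in the open unit disk. Real roots are negative, and they lie on the same side of $-1$ because $f_1-f_2+f_3>0$. They therefore also lie in the open unit disk, and $\alpha_k$ decays geometrically.
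\item If $f_1=f_2=f_3$, then $\alpha_1+\alpha_0=0$. Move strata 2 and 3 to reach $(2,2,1)$. Then move all strata from $(k+1,k+1,k)$ for each $k\ge1$, with $\alpha_{k+1}=-\alpha_k/2$.
\end{itemize}

Let $\chi\ge0$ be a nonzero smooth function supported in $[1/4,3/4]$, and let $\Gamma(t)=\sum_k\alpha_k\chi(t-k)$. Number the moves consecutively by $j\in\mathbb Z$. If move $j$ starts from $(k_1,k_2,k_3)$, define for $y\in[j+1/4,j+3/4]$
\[
t_i(y)=k_i+y-j\quad(i\in J),\qquad t_i(y)=k_i+\tfrac12(y-j-\tfrac12)\quad(i\notin J),
\]
and interpolate linearly between these intervals. Each stratum sits out at most one move, so $t_i$ has slopes in $[1/4,1]$ and $t_i(y)-y$ is bounded. Between moves, and for a stratum that sits out, $t_i(y)$ is within $1/4$ of an integer and $\Gamma\{t_i(y)\}=0$. Since every move is allowed,
\begin{equation}\label{eq:cancel}
\sum_se_s\Gamma\{t_s(y)\}=0\quad\text{for all }y,
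\end{equation}
where we have returned to the original stratum labels.

Let $K$ be a Cauchy distribution function with $\int\Gamma\rmd K>0$. One is obtained by concentrating $K$ near a point where $\Gamma>0$. All derivatives of $\Gamma$ decay exponentially, while those of $K^{-1}$ at $K(t)$ grow polynomially in $t$. Hence $\Gamma\circ K^{-1}$ is infinitely differentiable on $[0,1]$ and vanishes at both ends. For small $\epsilon>0$, define a model by
\[
R(u)=u+\epsilon\Gamma\{K^{-1}(u)\},\qquad F_1^s=K\circ t_s,\qquad F_0^s=R\circ F_1^s=F_1^s+\epsilon\,\Gamma\circ t_s .
\]
It has $\tau=1/2+\epsilon\int\Gamma\rmd K>1/2$, and $F_1=F_0$ by \eqref{eq:cancel}.

In the null model, give strata $00$, $11$ and $10$, in both arms, the distribution functions
\[
F_1^{00},\qquad F_0^{11},\qquad F_1^{10}-\epsilon(e_{11}/e_{10})\,\Gamma\circ t_{11}.
\]
The last is a distribution function for small $\epsilon$, because the density of $F_1^{10}$ is at least a constant times $(1+y^2)^{-1}$ and the derivative of $\Gamma\circ t_{11}$ decays exponentially. The mixture of the three is $F_1=F_0$, so the two models have the same $\calI$. \qed

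\section{Proofs of the estimation results}

\subsection{An error decomposition and a martingale lemma}

Define $\xi=\wh H-\wh a\,\delta\circ\wh A-\wh b\,\delta\circ\wh B$. By Assumption~\ref{a:prop}, $\xi=\wh F_0-\sum_s\wh e_sR^s\circ\wh F_1^s$, and so
\begin{equation}\label{eq:xi}
\xi=(\wh F_0-F_0)-\sum_s(\wh e_s-e_s)F_0^s-\sum_s\wh e_s\,(R^s\circ\wh F_1^s-R^s\circ F_1^s).
\end{equation}
Put $\wh u_0=u$ and $\wh u_{k+1}=\wh B(\wh y_k)$. The computation in \eqref{eq:tele} gives, before truncation,
\begin{align}
\wh\delta(u)-\delta(u)={}&\frac1{\wh a}\sum_k(-\wh r)^k\xi(\wh y_k)+\sum_k(-\wh r)^k[\delta\{\wh A(\wh y_k)\}-\delta(\wh u_k)]\notag\\
&+\Big(\frac{\wh b}{\wh a}-\wh r\Big)\sum_k(-\wh r)^k\delta(\wh u_{k+1}).\label{eq:dec}
\end{align}
Both $(\wh y_k)$ and $(\wh u_k)$ are monotone. If $\wh A$ is based on $m$ observations, then $|\wh A(\wh y_k)-\wh u_k|\le1/m$ almost surely.

\begin{lemma}\label{lem:mart}
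Take finitely many independent random samples from continuous distributions, and let $\mathcal F_y$ be generated by their empirical distribution functions on $(-\infty,y]$. Let $\wh G$ be the empirical distribution function of one sample, of size $m$ from $G$. Let $Y_0^*\le Y_1^*\le\cdots$ be $(\mathcal F_y)$-stopping times with values in $[-\infty,\infty]$. If $g$ is bounded by $M$ and $M$-Lipschitz on $[0,1]$, and $\zeta=(g\circ G)(\wh G-G)$, then for every $r\in[0,1)$
\[
\bbE\Big|\sum_{k\ge0}(-r)^k\zeta(Y_k^*)\Big|\le3Mm^{-1/2}.
\]
\end{lemma}

\begin{proof}
The process $N(y)=\wh G(y)-\int_{-\infty}^y(1-\wh G)(1-G)^{-1}\rmd G$ is the usual counting process martingale of the sample, and $\bbE N(\infty)^2=1/m$ \citep{SW1986}. By independence it is also a martingale for $(\mathcal F_y)$. Integration by parts gives
\[
\mathrm d\zeta=g(G)\rmd N+(\wh G-G)\Big\{g'(G)-\frac{g(G)}{1-G}\Big\}\rmd G .
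\]
The sum in the lemma equals $\int\omega\rmd\zeta$, where $\omega(y)=\sum_k(-r)^k\bbone(y\le Y_k^*)$. This process is predictable. Also $|\omega|\le1$, because $\{k:y\le Y_k^*\}$ consists of consecutive integers. The integral against $N$ therefore has second moment at most $M^2/m$. Since $\bbE|\wh G-G|\le\{G(1-G)/m\}^{1/2}$, the other integral has expected absolute value at most
\[
Mm^{-1/2}\int_0^1\{t(1-t)\}^{1/2}\Big(1+\frac1{1-t}\Big)\rmd t=\frac{5\pi}8Mm^{-1/2}\le2Mm^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

The first inequality follows from Fubini's theorem. For the second, fix $u$, and let $C$ denote constants depending only on $\varepsilon$ and $L$. By the mean value theorem, $|\delta'|\le L$ and $|\dot R^s|\le1+L$.

Some cell has fewer than $\varepsilon n/2$ observations with probability at most $3e^{-\varepsilon n/8}$, and the error is always at most $2$. We may therefore work on the complementary event, where $\wh a\ge\wh e_{10}\ge\varepsilon/2$. Truncation only reduces the error, so it suffices to bound \eqref{eq:dec}. Condition on all the $(Z_i,D_i)$. Then $\wh a$, $\wh b$, $\wh r$ and the labelling of the cells are fixed, and the three cells are independent random samples.

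We have $\sum_k\wh r^{\,k}\le n^{1/2}$, so the second term of \eqref{eq:dec} is at most $Cn^{-1/2}$ in absolute value. The third is at most $2n^{-1/2}$ by \eqref{eq:alt}. In the first term, substitute \eqref{eq:xi}. By \eqref{eq:alt}, the middle part of \eqref{eq:xi} contributes at most $C|\wh e_{10}-e_{10}|$, whose unconditional expectation over our event is at most $Cn^{-1/2}$. In the last part,
\[
\big\|R^s\circ\wh F_1^s-R^s\circ F_1^s-(\dot R^s\circ F_1^s)(\wh F_1^s-F_1^s)\big\|\le\tfrac L2\|\wh F_1^s-F_1^s\|^2 .
\]
The inequality $\bbP(\|\wh G-G\|>t)\le2e^{-2mt^2}$ \citep{Massart1990} gives $\bbE\|\wh G-G\|^2\le1/m$. These remainders thus contribute at most $Cn^{1/2}n^{-1}$ in expectation.

It remains to bound $\bbE|\sum_k(-\wh r)^k\zeta(\wh y_k)|$, where $\zeta=(g\circ G)(\wh G-G)$ and $(G,g)$ is $(F_0,1)$ or $(F_1^s,\dot R^s)$. Let $\Psi=\wh A^{-1}\circ\wh B$, and define
\[
y_0^+=y_0^-=\wh y_0,\qquad y_{k+1}^+=\max\{y_k^+,\Psi(y_k^+)\},\qquad y_{k+1}^-=\min\{y_k^-,\Psi(y_k^-)\}.
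\]
Because $(\wh y_k)$ is monotone, it coincides with $(y_k^+)$ or with $(y_k^-)$. It suffices to bound the sum along each of these two sequences.

We have $\{y_0^+\le y\}=\{\wh A(y)\ge u\}$ and
\[
\{y_{k+1}^+\le y\}=\{y_k^+\le y,\ \wh A(y)\ge\wh B(y_k^+)\}.
\]
By induction the $y_k^+$ are stopping times, and Lemma~\ref{lem:mart} gives the bound $Cn^{-1/2}$. Likewise $\{y_0^-\ge y\}=\{\wh A(y-)<u\}$ and
\[
\{y_{k+1}^-\ge y\}=\{y_k^-\ge y,\ \wh A(y-)<\wh B(y_k^-)\}.
\]
These events depend only on the observations in $[y,\infty)$. The $-y_k^-$ are therefore nondecreasing stopping times for the outcomes with their signs reversed. Applied to those outcomes, Lemma~\ref{lem:mart} bounds the sum with $\wh G(y_k^--)$ in place of $\wh G(y_k^-)$. The jumps of $\wh G$ are at most $C/n$, so this replacement changes the sum by at most $Cn^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

All outcome distributions have the same support. Applying $A$ to the outcomes almost surely preserves their ranks, so we may assume that $A$ is uniform and that $B$ and the $F_0^s$ are homeomorphisms of $[0,1]$. We identify the point $-\infty$ with $0$.

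We first linearize $\xi$. Let $\varrho(t)=\{t(1-t)\}^\gamma$. The bound on $\delta'$, together with $|x^{1-\gamma}-1|\le|x-1|$ for $x\ge0$, gives
\[
|\delta(v)-\delta(t)|\le C\min\{|v-t|^{1-\gamma},\ |v-t|/\varrho(t)\},\qquad v\in[0,1],\ t\in(0,1).
\]
Let $U_m$ be a uniform empirical distribution function. By the Chibisov--O'Reilly theorem \citep{SW1986}, since $\gamma<1/2$, the process $m^{1/2}\{U_m(t)-t\}/\varrho(t)$ converges weakly in supremum norm to a process with continuous paths that vanish at $0$ and $1$. Consider the remainder
\[
\delta\{U_m(t)\}-\delta(t)-\delta'(t)\{U_m(t)-t\}.
\]
On any interval $[\eta,1-\eta]$ it is uniformly $o_\bbP(m^{-1/2})$, by continuity of $\delta'$. Outside that interval it is bounded by $C|U_m(t)-t|/\varrho(t)$. Letting $m\to\infty$ and then $\eta\to0$ shows that it is $o_\bbP(m^{-1/2})$ uniformly on $(0,1)$.

Insert this expansion in \eqref{eq:xi}, and replace the arm sizes by $n\pi_z$. This gives
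\begin{equation}\label{eq:lin}
\sup_y|\xi(y)-\bbE_n\phi_y|=o_\bbP(n^{-1/2}).
\end{equation}
Each $\varrho\dot R^s$ is bounded and continuous on $(0,1)$. The same weak convergence therefore shows that $n^{1/2}\xi$ is bounded in probability and asymptotically equicontinuous on $[0,1]$.

Since $a>b$, with probability tending to one the cells are labelled correctly and $\wh r=\wh b/\wh a$, which converges in probability to $b/a<1$. The third term of \eqref{eq:dec} then vanishes, and the second is $O_\bbP(n^{\gamma-1})=o_\bbP(n^{-1/2})$ uniformly in $u$. It follows that $\|\wh\delta-\delta\|=O_\bbP(n^{-1/2})$ before truncation. As $\|\delta\|<1$, the truncation is inactive with probability tending to one. Hence
\[
\wh\tau^{10}-\tau^{10}=\frac1{\wh a}\sum_{k\ge0}(-\wh r)^k\int_0^1\xi\{\wh y_k(u)\}\rmd u+o_\bbP(n^{-1/2}).
\]
The functions $\wh A^{-1}$ and $\wh B$ converge uniformly to continuous limits, so $\sup_u|\wh y_k(u)-y_k(u)|\to0$ in probability for each $k$. By equicontinuity, we may replace $(\wh a,\wh r,\wh y_k)$ by $(a,b/a,y_k)$ in any fixed number of terms at a cost of $o_\bbP(n^{-1/2})$. The remaining terms are bounded by a geometric tail times $\|\xi\|=O_\bbP(n^{-1/2})$. Together with \eqref{eq:lin}, this proves the expansion.

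Finally, $\bbE\phi_y=0$, and $\sup_y\bbE\phi_y^2<\infty$ because $\dot R^s(t)^2\,t(1-t)$ is bounded. Minkowski's inequality gives $(\bbE\varphi^2)^{1/2}\le(a-b)^{-1}\sup_y(\bbE\phi_y^2)^{1/2}$, and Fubini's theorem gives $\bbE\varphi=0$. \qed

\end{document}
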